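# Sharp thresholds for unique tipping points of the MEC polarization measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimal Effort to Consensus (MEC) measure has an identification exponent $\alpha$ and an alienation exponent $\beta$. When a growing part of the rightmost group moves to a more extreme opinion, a tipping point is a transferred mass at which polarization returns to its initial value. Uniqueness was known for two groups and $\alpha=\beta=2$. We determine the largest number of tipping points of such a transfer for all $\alpha,\beta\ge1$ and every number $N\ge2$ of groups. For $\alpha>1$, an explicit inequality defines a threshold $\beta_0(\alpha)\in(1,2)$. There is exactly one tipping point if $\beta\ge\beta_0(\alpha)$, while the maximum is $2N-1$ if $1<\beta<\beta_0(\alpha)$. The empirically preferred exponents $(2,1.15)$ lie in the second regime. A strictly larger threshold governs transfers away from consensus whose destination may already be occupied.

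## 1 Introduction

Groups seldom radicalize all at once. A few members adopt a more extreme opinion, and others follow. This process widens the disagreement in the population, but it also divides a bloc that was united. A measure that responds to both distance and group size must weigh the two effects, and one would like its verdict to be simple: a small defection lowers polarization, a large one raises it, and one critical mass separates the two.

The tension between these effects goes back to the identification and alienation framework of Esteban and Ray [5]. Aranda et al. [1] studied it for their *Minimal Effort to Consensus* measure $\mathrm{MEC}_{\alpha,\beta}$, in which $\alpha$ weights group size and $\beta$ weights distance. For $\alpha=\beta=2$ and two groups, they proved by a discriminant computation that there is a unique critical mass, or *tipping point* [1, Ex. 3 and Prop. 3]. For more groups and the same exponents, they reduced the question to a cubic polynomial, without counting its roots [1, Prop. 1]. They left other exponents as an open direction [1, Sec. 9]. These include $(2,1.15)$, the pair they selected using the expert judgments of [9].

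We determine exactly how far uniqueness extends and construct examples beyond that range. There are three contributions.

**Sharp thresholds.** For each $\alpha>1$ we find numbers $1<\beta_0(\alpha)<\beta_1(\alpha)<2$, each defined by an inequality in one variable. Let $\beta>1$, and consider transfers directed away from the optimal consensus point. All such transfers to a vacant opinion have at most one tipping point if and only if $\beta\ge\beta_0(\alpha)$. If occupied destinations are also allowed, the condition is $\beta\ge\beta_1(\alpha)$. Both thresholds tend to $2$ as $\alpha\to\infty$. Thus $\beta=2$ is the smallest alienation exponent that gives uniqueness for every $\alpha>1$.

**Exact counts.** In the setting of [1], part of the rightmost of $N\ge2$ groups moves further right. We show that the largest possible number of tipping points is

$$
\begin{cases}
0 & \text{if } \alpha=1,\\
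2N-2 & \text{if } \alpha>1,\ \beta=1,\\
2N-1 & \text{if } \alpha>1,\ 1<\beta<\beta_0(\alpha),\\
1 & \text{if } \alpha>1,\ \beta\ge\beta_0(\alpha).
\end{cases}
\tag{1}
$$

As soon as uniqueness fails, the number of tipping points is unbounded in $N$.

**The empirical parametrization.** The pair $(2,1.15)$ belongs to the third case of (1). Three tipping points already occur for 38 agents on a five-point scale. By contrast, a measure of Esteban and Ray that is not constant along a transfer returns to its initial value at most four times, however many groups there are.

Section 2 defines transfers and tipping points. Section 3 gives the five-point example and derives the thresholds. Section 4 counts tipping points, and Section 5 makes the comparison with Esteban and Ray. Section 6 discusses related work. The appendices contain the proofs.

## 2 Preliminaries

An *opinion distribution* is a function $\pi:[0,1]\to\mathbb R_{\ge0}$ with finite, non-empty support $\boldsymbol s(\pi)$. Each support point is a *group*. We also write $\pi=((\pi_1,\dots,\pi_N),(x_1,\dots,x_N))$, listing the masses and then the opinions.

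**Definition 1 (MEC [1]).** For $\alpha,\beta\ge1$,

$$
\mathrm{MEC}_{\alpha,\beta}(\pi)=\min_{y\in[0,1]}\sum_{x\in\boldsymbol s(\pi)}\pi(x)^\alpha|x-y|^\beta .
$$

A minimizer $y^*$ is an *optimal consensus point*.

Every minimizer lies in the convex hull of the support, so we may minimize over $\mathbb R$. For $\beta>1$ the sum is strictly convex in $y$, and $y^*$ is unique.

**Definition 2 (Transfers).** A *transfer* is a triple $(\pi,r,r')$ with $0\le r<r'\le1$ and $\pi(r)>0$. We call $r$ the *source* and $r'$ the *destination*. The groups located elsewhere are the *bystanders*. Their number is denoted by $M$, and we always assume $M\ge1$. The destination is *vacant* if $\pi(r')=0$. The transfer is

1. *outward*, for given $\alpha\ge1$ and $\beta>1$, if the optimal consensus point of $\pi$ satisfies $y^*\le r$;
2. *direct* if no bystander lies between $r$ and $r'$;
3. *terminal* if $r=\max\boldsymbol s(\pi)$.

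The tipping point results of [1] concern terminal transfers. These are direct and have a vacant destination. For $\beta>1$ they are also outward, with $y^*<r$. Leftward moves reduce to rightward ones by the reflection $x\mapsto1-x$.

**Definition 3 (Tipping Points).** For $0\le k\le\pi(r)$, let $\pi_{r:k\to r'}$ be obtained from $\pi$ by moving mass $k$ from $r$ to $r'$, and put

$$
\Delta(k)=\mathrm{MEC}_{\alpha,\beta}(\pi_{r:k\to r'})-\mathrm{MEC}_{\alpha,\beta}(\pi).
$$

A *tipping point* is a zero of $\Delta$ in $(0,\pi(r))$.

Our upper bounds count all zeros. In our constructions, every tipping point is a change of sign.

## 3 The Two Thresholds

### 3.1 Three Tipping Points on a Five-Point Scale

We begin by showing that uniqueness can fail for two groups.

**Example 1.** Let $(\alpha,\beta)=(2,1.15)$ and $\pi=((16,22),(0,3/4))$, and move $k$ agents from $3/4$ to $1$. After multiplying all opinions by $4$, polarization is a fixed multiple of $f(k)=\min_{0\le y\le4}e_k(y)$, where

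$$
e_k(y)=256\,y^{1.15}+(22-k)^2|3-y|^{1.15}+k^2(4-y)^{1.15}.
$$

For $k=0$, the first-order condition gives

$$
f(0)=3^{1.15}\bigl(256^{-20/3}+484^{-20/3}\bigr)^{-0.15}\in(903.6,\,903.7).
$$

In the same way, $f(22)=(4/3)^{1.15}f(0)>f(0)$. Direct evaluation gives

$$
f(1)\le e_1(2.92)<903.2,\qquad f(7)\le e_7(2)<901.9 .
$$

Finally, $e_4(2.63)>904.6$ and $|e_4'(2.63)|<0.1$, so convexity gives $f(4)>904.3$.

Thus polarization is below its initial value when one agent moves, above it when four move, below it when seven move, and above it when all move. $\square$

In the first dip the optimal consensus point is close to the source. In the second it has moved toward the opposite camp. We can separate these situations by fixing the consensus point first and minimizing over the transferred mass.

### 3.2 The Split Effort

Fix a transfer, and put $n=\pi(r)+\pi(r')$ and $e=r'-r$. We describe an opinion $y$ by the coordinate $u=(r-y)/e$, so that the source is at $0$ and the destination is at $-1$. A bystander at $x_i$ has coordinate $u_i=(r-x_i)/e$ and weight $w_i=(\pi(x_i)/n)^\alpha$. The destination holds a share $\sigma=(\pi(r')+k)/n$ of the pooled mass, and this share runs from $\sigma_0=\pi(r')/n$ to $1$. Define

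$$
G(u)=\sum_{i=1}^M w_i|u-u_i|^\beta,\qquad
E(\sigma,u)=G(u)+(1-\sigma)^\alpha|u|^\beta+\sigma^\alpha|u+1|^\beta,
$$

and $F(\sigma)=\min_{u\in\mathbb R}E(\sigma,u)$ for $\sigma\in[0,1]$. Then

$$
\Delta(k)=n^\alpha e^\beta\bigl(F(\sigma)-F(\sigma_0)\bigr).
$$

We therefore identify tipping points with solutions of $F(\sigma)=F(\sigma_0)$ in $(\sigma_0,1)$. Conversely, any positive weights $w_i$, distinct coordinates $u_i\notin\{0,-1\}$ and $\sigma_0\in[0,1)$ come from a transfer: take $n=1$, $r=1/2$ and $e$ small.

For the rest of this section, let $\alpha,\beta>1$. The *split effort* at $u>0$ is

$$
H(u)=\min_{0\le\sigma\le1}\bigl[(1-\sigma)^\alpha u^\beta+\sigma^\alpha(u+1)^\beta\bigr].
$$

Write $\kappa(u)$ for the minimizing share. We also need the gap between the effort $|u|^\beta$ of the undivided group and the tangent to $H$ at $v>0$:

$$
\Gamma(v)=\min_{u\in\mathbb R}\bigl[\,|u|^\beta-H(v)-H'(v)(u-v)\bigr].
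\tag{2}
$$

Neither function depends on the population. To compute them, put

$$
s=\frac{\beta}{\alpha-1},\qquad t=\frac{u}{u+1},\qquad z=t^s,\qquad
\theta=\frac{\beta-1}{s+1}=\frac{(\alpha-1)(\beta-1)}{\alpha+\beta-1},
$$

$$
A=(1+z)^{1-\alpha},\qquad B=\frac{1+zt}{(1+z)^\alpha},\qquad q=\frac{z(1-t)^2}{(1+zt)^2}.
$$

Notice that $0<B<A<1$.

**Lemma 1 (Shape of the Split Effort).** *The share $\kappa(u)=z/(1+z)$ is strictly increasing in $u$, and*

$$
H=u^\beta A,\qquad H'=\beta u^{\beta-1}B,\qquad
H''=\beta(s+1)u^{\beta-2}\frac{(1+zt)^2}{(1+z)^{\alpha+1}}\,(\theta-q),
\tag{3}
$$

$$
\Gamma(u)=u^\beta\bigl[\beta B-(\beta-1)B^{\beta/(\beta-1)}-A\bigr].
\tag{4}
$$

*The minimum in (2) is attained at a unique point $p(v)\in(0,v)$. For the set $Z=\{u>0:H''(u)<0\}$, one of the following holds:*

1. *$Z$ is empty, and $\Gamma>0$ everywhere.*
2. *$Z=(\underline v,\overline v)$ with $0<\underline v<\overline v<\infty$. The function $\Gamma$ is positive on $(0,\underline v]$, decreasing on $[\underline v,\overline v]$, and increasing on $[\overline v,\infty)$.*

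Let $\hat u(\sigma)$ be the minimizer of $E(\sigma,\cdot)$, and put

$$
\Phi(u)=G(u)+H(u)=\min_{0\le\sigma\le1} E(\sigma,u)\qquad(u>0).
$$

The next lemma lets us study $F$ through the explicit function $\Phi$.

**Lemma 2 (Exchange of Minimizations).** *The function $F$ is continuously differentiable, with $F'(\sigma)=\partial_\sigma E(\sigma,\hat u(\sigma))$. Moreover:*

1. *If $v>0$ and $\Phi'(v)=0$, then $\hat u(\kappa(v))=v$ and $F(\kappa(v))=\Phi(v)$.*
2. *If $\sigma\in(0,1)$, $F'(\sigma)=0$ and $v=\hat u(\sigma)>0$, then $\sigma=\kappa(v)$ and $\Phi'(v)=0$.*
3. *If $\hat u(\sigma)>0$, then $\hat u>0$ on $[0,\sigma]$.*
4. *For an outward transfer, $F(1)>F(\sigma_0)$. Furthermore, $\hat u(\sigma)>0$ whenever $\sigma>\sigma_0$ and $F(\sigma)\le F(\sigma_0)$.*

### 3.3 Conditions on the Exponents

Regard $A$, $B$ and $q$ as functions of $z\in(0,1)$, with $t=z^{(\alpha-1)/\beta}$. Consider the conditions

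$$
\beta B-(\beta-1)B^{\beta/(\beta-1)}\ge A\quad\text{for all }z\in(0,1),
\tag{C0}
$$

$$
\theta\ge q\quad\text{for all }z\in(0,1).
\tag{C1}
$$

By Lemma 1, condition (C1) says that $H$ is convex. The weaker condition (C0) says that no tangent to $H$ rises above the graph of $|u|^\beta$.

**Theorem 1 (Thresholds).** *For each $\alpha>1$ there are numbers*

$$
1<\beta_0(\alpha)<\beta_1(\alpha)\le1+\alpha^{-1/(\alpha-1)}<2
$$

*such that, for $\beta>1$, condition (C0) holds if and only if $\beta\ge\beta_0(\alpha)$, and condition (C1) holds if and only if $\beta\ge\beta_1(\alpha)$. Both thresholds tend to $1$ as $\alpha\to1$ and to $2$ as $\alpha\to\infty$.*

Numerical evaluation gives $\beta_0(2)\approx1.20$ and $\beta_1(2)\approx1.22$. No proof uses these approximations.

## 4 Counting Tipping Points

### 4.1 Above the Thresholds

The first result allows any number of bystanders, on either side of the source.

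**Theorem 2 (Uniqueness).** *Let $\alpha,\beta>1$ and consider an outward transfer. Assume that $\beta\ge\beta_1(\alpha)$, or that $\beta\ge\beta_0(\alpha)$ and the destination is vacant. Then one of the following holds:*

1. *$\Delta>0$ on $(0,\pi(r)]$.*
2. *There is exactly one tipping point $k^\star$, with $\Delta<0$ on $(0,k^\star)$ and $\Delta>0$ on $(k^\star,\pi(r)]$.*

*The second alternative holds whenever the destination is vacant and $y^*<r$.*

The proof shows that every critical value of $F$ preceding a tipping point lies strictly below the initial polarization. Since $\beta_1(2)<2$, the theorem also settles the root count for the cubic of [1, Prop. 1]. For every distribution with at least two groups, that cubic has exactly one root in $(0,\pi(r))$.

Together with Example 1, the theorem proves that $\beta_0(2)>1.15$.

### 4.2 Below the Thresholds

We next bound the number of tipping points and show that the bound is attained.

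**Theorem 3 (Upper Bound).** *Let $\alpha,\beta>1$. A direct outward transfer with $M$ bystanders has at most $2M+1$ tipping points.*

The idea is to compare the curvatures of $G$ and $H$ in the variable $\log t$. After multiplication by $u^{2-\beta}$, the function $G''$ is log-convex between consecutive bystanders when $\beta<2$, while $-H''$ is log-concave on $Z$. Each gap between bystanders therefore contains at most one interval of concavity of $\Phi$.

**Theorem 4 (Matching Constructions).** *Let $\alpha>1$ and $M\ge1$.*

1. *If $1<\beta<\beta_0(\alpha)$, some terminal transfer with $M$ bystanders has exactly $2M+1$ tipping points.*
2. *If $1<\beta<\beta_1(\alpha)$, some direct outward transfer with $M$ bystanders and an occupied destination has exactly $2M+1$ tipping points.*

*In both cases, $\Delta$ changes sign at every tipping point.*

The construction starts at a point $v\in Z$. One distant group cancels the slope of $H$ at $v$, which gives $\Phi$ a local maximum. The other $M-1$ bystanders are small groups near $v$. Since $\beta<2$, each can cut a new valley into this maximum. It remains to make the initial polarization equal to the level around which $\Phi$ oscillates. With an occupied destination we do this by choosing $\sigma_0$. With a vacant destination we vary $v$ instead, and the required value exists because $\Gamma$ changes sign.

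*Remark.* The sign changes in part 1 are certified by finitely many strict inequalities. They survive a small perturbation that makes all masses, opinions and tested values of $k$ rational. Scaling the masses then gives examples with whole agents on a finite, equally spaced opinion scale.

### 4.3 The Full Parameter Range

Only the boundary exponents remain.

**Proposition 1 (Boundary Exponents).** *Consider terminal transfers with $M$ bystanders. If $\alpha=1$ and $\beta\ge1$, there are no tipping points. If $\alpha>1$ and $\beta=1$, the largest possible number is $2M$.*

A terminal transfer from a distribution with $N$ groups has $N-1$ bystanders. Theorems 2–4 and Proposition 1 therefore give the main result.

**Theorem 5 (Exact Count).** *For $\alpha,\beta\ge1$ and $N\ge2$, the largest number of tipping points of a terminal transfer from a distribution with $N$ groups is given by (1).*

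Combining this with Theorem 1 and the inequality $\beta_0(2)>1.15$ gives two consequences.

**Corollary 1.** *For terminal transfers:*

1. *An exponent $\beta\ge1$ guarantees a unique tipping point for all $\alpha>1$ if and only if $\beta\ge2$.*
2. *Under $\mathrm{MEC}_{2,1.15}$, the largest number of tipping points with $N\ge2$ groups is $2N-1$.*

## 5 Comparison with the Esteban–Ray Measure

Up to a positive constant, the measure of Esteban and Ray [5] is

$$
\mathrm{ER}_a(\pi)=\sum_{x,y\in\boldsymbol s(\pi)}\pi(x)^{1+a}\pi(y)|x-y|.
$$

Aranda et al. report that $\mathrm{ER}_{0.8}$ and $\mathrm{MEC}_{2,1.15}$ agree about equally well with expert rankings [1, Sec. 8]. Transfers distinguish the two measures.

**Proposition 2 (Bounded Oscillation of ER).** *For every $a>0$ and every transfer, the function $k\mapsto\mathrm{ER}_a(\pi_{r:k\to r'})$ is either constant or takes its initial value at most four times in $(0,\pi(r)]$.*

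Under $\mathrm{ER}_a$, the bystanders enter this function only through four constants. Under MEC, the optimal consensus point can travel past the bystanders during the transfer, and each one it passes can produce another oscillation.

## 6 Conclusions and Related Work

For terminal transfers and $\alpha>1$, the description by a single critical mass is valid for all populations exactly when $\beta\ge\beta_0(\alpha)$. In that range the tipping point can be found by bisection on $k$. Below it, the worst-case number of tipping points grows linearly with the number of groups. This gives a criterion for choosing the exponents that is independent of empirical fit.

The closest earlier work is [1], from which we take the measure, the transfer operation and the question. Restrictions linking identification and alienation also arise for pairwise indices. Crespo and Raventós-Pujol [2] obtain them from the third axiom of [5], which concerns symmetric transfers out of a central group. The minimization defining $H$ is the same computation that eliminates the membership variables in fuzzy clustering [8].

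Counting critical points of sums of powers of distances recalls Maxwell's problem on point charges, studied by Gabrielov, Novikov and Shapiro [7]. For inverse powers restricted to a line, Duan [4] and Oliveira [10] proved the bound $2m-1$ for a nonzero potential with $m$ charges. Those results do not cover $\Phi$, which involves positive powers and the additional term $H$.

Two questions remain. Theorem 3 assumes that the moving agents pass over no bystander, and we do not know whether this assumption is necessary. Also, our constructions control the number of oscillations but make them small. It would be useful to know how large a given number of oscillations can be.

# Appendix

## A Proofs for The Two Thresholds

### A.1 Proof of Lemma 1

**Formulas for $H$.** The expression defining $H$ is strictly convex in $\sigma$. Its derivative vanishes when $(\sigma/(1-\sigma))^{\alpha-1}=t^\beta$, that is, when $\sigma=z/(1+z)$. This share increases strictly with $u$. Substituting it and using $z^{\alpha-1}=t^\beta$ gives $H=u^\beta A$.

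We have $u\,dt/du=t(1-t)$ and $u\,dz/du=sz(1-t)$. Hence

$$
\frac{uH'}{H}=\beta-\frac{\beta z(1-t)}{1+z}=\beta\,\frac{1+zt}{1+z},
$$

which gives the formula for $H'$. Differentiating again and using $\alpha s=(s+1)+(\beta-1)$,

$$
\frac{uH''}{H'}=\beta-1+\frac{(s+1)zt(1-t)}{1+zt}-\frac{\alpha sz(1-t)}{1+z}
=\frac{1+zt}{1+z}\bigl[\beta-1-(s+1)q\bigr].
$$

This proves (3).

**The set $Z$.** In the variable $x=\log t\in(-\infty,0)$, which increases with $u$,

$$
\log q=sx+2\log(1-e^x)-2\log\bigl(1+e^{(s+1)x}\bigr).
\tag{5}
$$

This function is strictly concave and tends to $-\infty$ at both ends. Thus $Z=\{q>\theta\}$ is empty or is an open interval with endpoints in $(0,\infty)$. Moreover, $H''$ has at most two zeros.

**The function $\Gamma$.** The expression in (2) is strictly convex in $u$. Its minimizer is

$$
p(v)=\bigl(H'(v)/\beta\bigr)^{1/(\beta-1)}=vB^{1/(\beta-1)}\in(0,v),
$$

where $B$ is evaluated at $v$. Therefore $\Gamma(v)=vH'(v)-H(v)-(\beta-1)p(v)^\beta$, which is (4). In particular $\Gamma(0^+)=0$, and differentiation gives

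$$
\Gamma'(v)=H''(v)\bigl(v-p(v)\bigr).
$$

So $\Gamma'$ has the sign of $H''$, and both alternatives follow. $\square$

### A.2 Proof of Lemma 2

The function $E$ is $C^1$ and is strictly convex in $u$. Its unique minimizer $\hat u(\sigma)$ stays in a fixed compact interval, and hence is continuous in $\sigma$. The difference $F(\sigma')-F(\sigma)$ lies between the values of $E(\sigma',u)-E(\sigma,u)$ at $u=\hat u(\sigma')$ and at $u=\hat u(\sigma)$. Dividing by $\sigma'-\sigma$ and passing to the limit gives the formula for $F'$. This is the usual envelope argument [3].

Since $\Phi(v)=E(\kappa(v),v)$ and $\partial_\sigma E(\kappa(v),v)=0$, we also have

$$
\Phi'(v)=\partial_uE(\kappa(v),v).
\tag{6}
$$

**Part 1.** By (6), $v$ is a stationary point of the strictly convex function $E(\kappa(v),\cdot)$. It is therefore its minimizer.

**Part 2.** Here $\partial_\sigma E(\sigma,v)=0$, so strict convexity in $\sigma$ gives $\sigma=\kappa(v)$. Then (6) gives $\Phi'(v)=\partial_uE(\sigma,\hat u(\sigma))=0$.

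**Part 3.** We have $\hat u(\sigma)>0$ if and only if $\partial_uE(\sigma,0)=G'(0)+\beta\sigma^\alpha$ is negative. This quantity increases with $\sigma$.

**Part 4.** Put $G_0(u)=G(u)+\sigma_0^\alpha|u+1|^\beta$. This function is strictly convex. Since the transfer is outward, $\hat u(\sigma_0)\ge0$, and so $G_0'(0)=\partial_uE(\sigma_0,0)\le0$. For $\sigma>\sigma_0$ and $u<0$, it follows that

$$
E(\sigma,u)\ge G_0(u)>G_0(0)=E(\sigma_0,0)\ge F(\sigma_0).
$$

Also $E(\sigma,0)>E(\sigma_0,0)$. Thus $E(\sigma,u)>F(\sigma_0)$ for all $u\le0$, which proves the second assertion. For $u>0$,

$$
E(1,u)-E(\sigma_0,u)=(1-\sigma_0^\alpha)(u+1)^\beta-(1-\sigma_0)^\alpha u^\beta>0,
$$

because $1-\sigma_0^\alpha\ge(1-\sigma_0)^\alpha>0$. Hence $E(1,u)>F(\sigma_0)$ for every $u$, which proves the first assertion. $\square$

### A.3 Proof of Theorem 1

**Monotonicity in $\beta$.** Fix $\alpha$ and $z$, and write $b=\beta-1$. As $\beta$ increases, $t$, $B$ and $\theta$ increase, $q$ decreases, and $A$ is constant. The left side of (C0) is

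$$
\psi(b,B)=B+bB\bigl(1-B^{1/b}\bigr).
$$

With $\lambda=-(\log B)/b>0$, its partial derivatives are

$$
\partial_B\psi=(1+b)(1-e^{-\lambda})>0,\qquad
\partial_b\psi=B\bigl[1-(1+\lambda)e^{-\lambda}\bigr]>0.
$$

Consequently, each of (C0) and (C1) holds on an upward closed set of values of $\beta$. By continuity, both sets are closed in $(1,\infty)$.

**Existence and bounds.** As $\beta\to1$ with $z$ fixed, $\psi$ tends to $(1+z^\alpha)(1+z)^{-\alpha}<A$. So (C0) fails for $\beta$ near $1$. By Lemma 1, (C1) implies (C0).

Next, maximizing over $t$ gives

$$
(s+1)q\le(s+1)t^s(1-t)\le\Bigl(\frac{s}{s+1}\Bigr)^s\le\alpha^{-1/(\alpha-1)}.
$$

The last step uses $s\ge1/(\alpha-1)$ and the fact that $(s/(s+1))^s$ decreases in $s$. Hence (C1) holds when $\beta-1\ge\alpha^{-1/(\alpha-1)}$. The thresholds therefore exist and satisfy $1<\beta_0\le\beta_1\le1+\alpha^{-1/(\alpha-1)}$.

**Strict separation.** At $\beta=\beta_1$, Lemma 1 shows that the inequality in (C0) is strict for every $z$. For $\beta\in[(1+\beta_1)/2,\beta_1]$, the number $\theta$ is bounded away from zero, and $q\le z(1-z^{\alpha-1})^2$. The sets $\{z:q\ge\theta\}$ thus lie in one compact set $K\subset(0,1)$.

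For $\beta$ slightly below $\beta_1$, the strict inequality in (C0) persists on $K$. In particular $\Gamma(\overline v)>0$, and Lemma 1 gives $\Gamma>0$ everywhere. Hence $\beta_0<\beta_1$.

**Limits.** Since $t^s(1-t)^2\le4/(s+2)^2$, we have $(s+1)q\le4/s\le4(\alpha-1)$. Thus $\beta_1\le1+4(\alpha-1)$, which gives the limit as $\alpha\to1$.

Now fix $\beta\in(1,2)$ and $z\in(\beta-1,1)$. As $\alpha\to\infty$, we have $t\to0$ and

$$
\frac{\psi}{A}\le\frac{\beta B}{A}=\beta\,\frac{1+zt}{1+z}\longrightarrow\frac{\beta}{1+z}<1.
$$

So (C0) fails for all large $\alpha$. Both thresholds therefore tend to $2$. $\square$

## B Proofs for Counting Tipping Points

### B.1 Proof of Theorem 2

We first prove that

$$
\sigma\in(\sigma_0,1),\quad F'(\sigma)=0,\quad\hat u(\sigma)>0
\quad\Longrightarrow\quad F(\sigma)<F(\sigma_0).
\tag{7}
$$

Put $v=\hat u(\sigma)$. By Lemma 2, $\sigma=\kappa(v)$, $\Phi'(v)=0$ and $F(\sigma)=\Phi(v)$.

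**Case $\beta\ge\beta_1(\alpha)$.** Here $H$ is convex, so $\Phi$ is strictly convex and $v$ is its unique minimizer. By Lemma 2(3), $v_0=\hat u(\sigma_0)$ is positive. Hence

$$
F(\sigma_0)=E(\sigma_0,v_0)\ge\Phi(v_0)\ge\Phi(v).
$$

Equality throughout would force $\sigma_0=\kappa(v_0)$ and $v_0=v$, and thus $\sigma_0=\sigma$. This proves (7).

**Case $\beta\ge\beta_0(\alpha)$ and $\sigma_0=0$.** Since $G$ is convex and $G'(v)=-H'(v)$, every $u\in\mathbb R$ satisfies

$$
E(0,u)\ge\Phi(v)+\bigl[\,|u|^\beta-H(v)-H'(v)(u-v)\bigr]\ge\Phi(v)+\Gamma(v).
$$

The first inequality is strict unless $u=v$. The second is strict unless $u=p(v)$, and $p(v)\ne v$. Since $\Gamma(v)\ge0$, we obtain $F(0)>\Phi(v)$. This again proves (7).

**Conclusion.** Suppose that $\sigma^\star$ is a tipping point. By Lemma 2(3,4), $\hat u>0$ on $[\sigma_0,\sigma^\star]$. If $F\ge F(\sigma_0)$ somewhere in $(\sigma_0,\sigma^\star)$, then the maximum of $F$ on the closed interval is attained at an interior point. This contradicts (7).

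Thus $F<F(\sigma_0)$ on $(\sigma_0,\sigma^\star)$, and no tipping point can precede another. Since $F(1)>F(\sigma_0)$, continuity gives the two stated alternatives.

Finally, if $\sigma_0=0$ and $y^*<r$, then $\hat u(0)>0$ and $F'(0)=-\alpha\,\hat u(0)^\beta<0$. This excludes the first alternative. $\square$

### B.2 Proof of Theorem 3

By Theorems 1 and 2, we may assume $\beta<2$. Suppose that there are at least $T$ tipping points. Applying Rolle's theorem to $T$ of them and to $\sigma_0$ gives $T$ distinct critical points of $F$. At each of these $\hat u>0$, by Lemma 2(3,4). By Lemma 2(2), they correspond to distinct critical points of $\Phi$. It suffices to show that $\Phi'$ has at most $2M+1$ zeros.

**Curvature of $H$.** On $Z$, formula (3) gives

$$
V:=-u^{2-\beta}H''(u)=\beta(s+1)\,\frac{z(1-t)^2}{(1+z)^{\alpha+1}}\Bigl(1-\frac\theta q\Bigr).
$$

We use the variable $x=\log t$. The logarithm of the middle factor is

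$$
sx+2\log(1-e^x)-(\alpha+1)\log(1+e^{sx}),
$$

which is strictly concave. By (5), $1/q$ is log-convex and hence convex. The last factor is therefore positive and concave on $Z$. It follows that $\log V$ is strictly concave in $x$.

**Curvature of $G$.** Let $J$ be a component of $(0,\infty)\setminus\{u_1,\dots,u_M\}$. Since $1/u=e^{-x}-1$, on $J$ we have

$$
W:=u^{2-\beta}G''(u)=\beta(\beta-1)\sum_{i=1}^M w_i\,\bigl|1+u_i-u_ie^{-x}\bigr|^{\beta-2}.
$$

The transfer is direct, so $u_i(1+u_i)>0$ for every $i$. Thus

$$
\frac{d^2}{dx^2}\log\bigl|1+u_i-u_ie^{-x}\bigr|
=-\frac{u_i(1+u_i)e^{-x}}{(1+u_i-u_ie^{-x})^2}<0.
$$

As $\beta<2$, each summand of $W$ is log-convex. By Hölder's inequality, so is $W$.

**Counting.** On $J\cap Z$, the sign of $\Phi''$ is that of $\log W-\log V$, a strictly convex function of $x$. On $J\setminus Z$ we have $\Phi''\ge G''>0$. Consequently $\{u\in J:\Phi''(u)<0\}$ is an interval or is empty, and $\Phi''$ has at most two zeros in $J$.

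Let $U=\max_iu_i$. For positive $u\ge U$ we have $G'(u)\ge0$ and $H'(u)>0$. All zeros of $\Phi'$ therefore lie in $(0,U)$, and there are none if $U<0$.

The interval $(0,U)$ meets at most $M$ components $J$. It thus contains at most $M$ maximal intervals on which $\Phi''<0$, and $\Phi'$ strictly decreases on each. On each of the at most $M+1$ remaining intervals, $\Phi'$ is continuous and $\Phi''>0$ except at finitely many points, so $\Phi'$ strictly increases. Each of these at most $2M+1$ intervals contains at most one zero of $\Phi'$. $\square$

### B.3 Proof of Theorem 4

We first construct the pattern formed by the small groups.

**Lemma 3 (Oscillating Profile).** *Let $1<\beta<2$ and $M\ge1$. There are positive $a_1,\dots,a_{M-1}$, distinct reals $\xi_1,\dots,\xi_{M-1}$, a level $\ell$ and points $\zeta_0<\dots<\zeta_{2M}$ such that*

$$
P(\xi)=-\xi^2+\sum_{i=1}^{M-1}a_i|\xi-\xi_i|^\beta
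$$

*satisfies $P(\zeta_j)<\ell$ for even $j$ and $P(\zeta_j)>\ell$ for odd $j$.*

*Proof.* For $M=1$, take $\ell=-1/2$ and the points $-1,0,1$.

Assume the statement for $M$. Replace each odd-indexed $\zeta_j$ by a maximizer of $P$ on $[\zeta_{j-1},\zeta_{j+1}]$, which is necessarily interior. Among these maximizers choose $\zeta$ with the smallest value $m=P(\zeta)$. Then $m>\ell$ and $P'(\zeta)=0$.

The point $\zeta$ differs from every $\xi_i$. Otherwise we would have $P(\xi)=m+a_i|\xi-\zeta|^\beta+O((\xi-\zeta)^2)$, and $\zeta$ would be a strict local minimum. Hence $P(\xi)=m+O((\xi-\zeta)^2)$ near $\zeta$.

Put $\widetilde P(\xi)=P(\xi)+a|\xi-\zeta|^\beta$, with $a>0$ so small that $\widetilde P<m$ at all even-indexed points. At the odd-indexed points other than $\zeta$, we have $\widetilde P>m$. Moreover $\widetilde P(\zeta)=m$, and $\widetilde P(\zeta\pm\eta)>m$ for small $\eta>0$ because $\beta<2$. Replace $\zeta$ by the three points $\zeta-\eta,\zeta,\zeta+\eta$, and take a level slightly above $m$. This proves the statement for $M+1$. $\square$

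In both parts of the theorem we have $\beta<\beta_1(\alpha)<2$, so $Z\ne\emptyset$. Fix the data of Lemma 3 and a compact interval $I\subset Z$, to be specified below. All error terms are uniform in $v\in I$ as $\delta\to0^+$.

**The bystanders.** For $v\in I$, put $\rho=-H''(v)/2$. This is bounded away from zero on $I$. Define $G=D+S$, where

$$
D(u)=\frac{H'(v)\,\delta^{\beta-1}}{\beta}\,\Bigl|u-v-\frac1\delta\Bigr|^\beta,\qquad
S(u)=\rho\,\delta^{2-\beta}\sum_{i=1}^{M-1}a_i\,|u-v-\delta\xi_i|^\beta .
$$

For small $\delta$, this describes $M$ bystanders with positive weights and distinct positive coordinates. They all lie to the left of the source in the original opinion scale. Define the level

$$
L=D(v)+H(v)+\rho\delta^2\ell .
$$

**Oscillation of $\Phi$.** We have $D'(v)=-H'(v)$, and $D''=O(\delta)$ on bounded sets. Thus, for bounded $u$,

$$
D(u)=D(v)-H'(v)(u-v)+O\bigl(\delta(u-v)^2\bigr).
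\tag{8}
$$

Adding $S$ and the Taylor expansion of $H$ at $v$ gives

$$
\Phi(v+\delta\zeta_j)-L=\rho\delta^2\bigl(P(\zeta_j)-\ell\bigr)+O(\delta^3).
\tag{9}
$$

For small $\delta$ and all $v\in I$, the points $v+\delta\zeta_j$ are positive, and (9) is negative for even $j$ and positive for odd $j$.

**The initial level.** By convexity, $D(u)\ge D(v)-H'(v)(u-v)$ for all $u$. Together with $S\ge0$ and (2), this gives

$$
F(0)\ge D(v)+H(v)+\Gamma(v).
$$

For an upper bound, evaluate $E(0,\cdot)$ at $p(v)$. Using (8) and $S(p(v))=O(\delta^{2-\beta})$, we obtain the same expression up to $O(\delta^{2-\beta})$. Therefore

$$
F(0)-L=\Gamma(v)+O(\delta^{2-\beta}).
\tag{10}
$$

For fixed $\delta$, the left side is continuous in $v$. Indeed, $F(0)$ is the minimum of a jointly continuous function over a compact interval that can be chosen independently of $v\in I$.

**Oscillation of $F$.** Suppose that $F(0)\ge L$. Since $G'(0)<0$, the point $0$ does not minimize $E(0,\cdot)$. Hence $\Phi(0^+)=E(0,0)>F(0)\ge L$. Also $\Phi(u)\to\infty$ as $u\to\infty$. By (9), the function $\Phi-L$ has zeros $0<d_0<\dots<d_{2M+1}$ with $d_j<v+\delta\zeta_j<d_{j+1}$.

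On $[d_j,d_{j+1}]$, choose a minimizer $c_j$ of $\Phi$ if $j$ is even and a maximizer if $j$ is odd. Each $c_j$ is interior, so it is a critical point. Put $\tau_j=\kappa(c_j)$. By Lemmas 1 and 2(1), we have $0<\tau_0<\dots<\tau_{2M}<1$ and

$$
F(\tau_j)<L\ \text{ for even }j,\qquad F(\tau_j)>L\ \text{ for odd }j.
$$

The transfer with $\sigma_0=0$ is terminal, so Lemma 2(4) gives $F(1)>F(0)\ge L$. Thus $F-L$ takes opposite signs at the ends of each of the $2M+1$ intervals

$$
(\tau_0,\tau_1),\ \dots,\ (\tau_{2M-1},\tau_{2M}),\ (\tau_{2M},1).
\tag{11}
$$

**Part 1.** Since (C0) fails, Lemma 1 gives $\Gamma(\underline v)>0>\Gamma(\overline v)$. Choose $I\subset Z$ so that $\Gamma$ has opposite signs at its endpoints, and fix a sufficiently small $\delta$. By (10) and the intermediate value theorem, some $v\in I$ gives $F(0)=L$. Take $\sigma_0=0$. The transfer is terminal, and each interval in (11) contains a tipping point.

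**Part 2.** Choose $v\in Z$ so close to $\underline v$ that $\Gamma(v)>0$, and take $I=\{v\}$. For small $\delta$, (10) gives $F(0)>L$. Since $F(\tau_0)<L$, there is $\sigma_0\in(0,\tau_0)$ with $F(\sigma_0)=L$. The resulting transfer is direct and has an occupied destination. It is outward by Lemma 2(3), because $\hat u(\tau_0)=c_0>0$. Again each interval in (11) contains a tipping point.

In both parts, Theorem 3 shows that each interval contains exactly one tipping point and that there are no others. Each is therefore a change of sign. $\square$

### B.4 Proof of Proposition 1

For a terminal transfer, $\sigma_0=0$ and all $u_i$ are positive. For all $\alpha,\beta\ge1$ it follows that

$$
E(\sigma,u)>G(0)\ge F(0)\qquad\text{whenever }\sigma>0\text{ and }u\le0.
\tag{12}
$$

Also $E(1,u)>E(0,u)$ for $u>0$, and so $F(1)>F(0)$.

**Case $\alpha=1$.** For $\sigma,u>0$ we have $E(\sigma,u)-E(0,u)=\sigma((u+1)^\beta-u^\beta)>0$. Together with (12), this gives $F(\sigma)>F(0)$ for every $\sigma>0$.

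**Case $\beta=1<\alpha$: upper bound.** The piecewise linear function $E(\sigma,\cdot)$ attains its minimum at one of $-1,0,u_1,\dots,u_M$. By (12), every tipping point solves $E(\sigma,u_i)=F(0)$ for some $i$. Each of these $M$ equations has at most two solutions, by strict convexity in $\sigma$.

**Case $\beta=1<\alpha$: construction.** The derivations of (3) and of the formula for $\kappa$ remain valid, now with $\theta=0$. Setting $H(0)=0$, we see that $H$ is strictly increasing and strictly concave, with $H(1)<1$. For $0<\eta<1-H(1)$, put

$$
\lambda_1=H(1)+\eta,\qquad \lambda_j=H(j)-H(j-1)\quad(2\le j\le M),\qquad \lambda_{M+1}=-\lambda_1.
$$

Take $u_j=j$ and $w_j=(\lambda_j-\lambda_{j+1})/2>0$. Then $G$ has slope $-\lambda_j$ on $(j-1,j)$. Since $\sum_jw_j=\lambda_1<1$, we have $F(0)=G(0)$.

For $1\le j\le M$ we obtain $\Phi(j)=F(0)-\eta$, and hence $F(\kappa(j))\le\Phi(j)<F(0)$. If $\eta$ is small, strict concavity of $H$ gives $\Phi(j-\frac12)>F(0)$ for all these $j$. So $\Phi$ has an interior maximizer $c_j$ on $[j-1,j]$. Identity (6) holds at $c_j$, and convexity of $E$ in $u$ gives $F(\kappa(c_j))=\Phi(c_j)>F(0)$.

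The sign of $F-F(0)$ therefore alternates along

$$
\kappa(c_1)<\kappa(1)<\dots<\kappa(c_M)<\kappa(M)<1.
$$

This yields $2M$ tipping points. $\square$

## C Proof for the Comparison with the Esteban–Ray Measure

### C.1 Proof of Proposition 2

Use the normalization of Section 3.2. Up to a positive factor, the value of $\mathrm{ER}_a$ along the transfer is

$$
R(\sigma)=(1-\sigma)^{1+a}(c_1+\sigma)+\sigma^{1+a}(c_2+1-\sigma)+c_3\sigma+c_4,
$$

where the constants $c_i$ depend on the bystanders. On $(0,1)$ we have

$$
R''(\sigma)=\sigma^{a-1}\ell_1(\sigma)+(1-\sigma)^{a-1}\ell_2(\sigma)
$$

for some affine functions $\ell_1,\ell_2$. With $\omega=\sigma/(1-\sigma)$, this becomes

$$
R''(\sigma)=(1-\sigma)^a\bigl(d_1\omega^{a-1}+d_2\omega^a+d_3+d_4\omega\bigr)
$$

for some constants $d_i$. By Descartes' rule of signs for real exponents [6], a linear combination of at most four real powers of $\omega$ either vanishes identically or has at most three positive zeros.

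In the first case $R$ is affine, so it is constant or never returns to its initial value. In the second case, Rolle's theorem shows that $R-R(\sigma_0)$ has at most five zeros in $[0,1]$. One of them is $\sigma_0$. $\square$
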